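\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\DeclareMathOperator*{\Minimize}{Minimize}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Shortest routes through randomly displaced nonconvex regions in
  expected polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shortest route that visits given regions in a given order is often
sought by Block Coordinate Descent, which has no global guarantee when
the regions are nonconvex. For nonconvex polygons the problem is
NP-hard. We prove that it becomes tractable when each region, a subset
of the unit ball in a space of fixed dimension, undergoes an independent
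random rotation and translation of size $\sigma$. Time is measured in
operations on real numbers. For planar polygons with rational data,
which may overlap, and two endpoints, which are also perturbed, a
shortest path is computed exactly in expected time polynomial in the
input size and $1/\sigma$. Global accuracy $\varepsilon$ is reached in
expected time polynomial in the size, $1/\sigma$, and
$\log(1/\varepsilon)$ in two further settings. One is that of open
routes through polyhedral regions. The other is that of closed tours
through arbitrary compact sets, provided that consecutive sets are
separated by a suitable multiple of $\sigma$ and that a solver for the
block subproblems is given. In the latter setting rotations are
necessary: under translations alone, every algorithm needs
$\Omega(\varepsilon^{-1/4}/\log(1/\varepsilon))$ block subproblems on
some instance.
\end{abstract}

\section{Introduction} \label{introduction}

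Many routing problems require a shortest route that touches each one of
$p$ regions in a prescribed order. The unknowns fall into blocks, one
visit point per region, and a single block is usually easy to optimize
globally, even if its region is not convex.

Birgin and Mart\'{\i}nez~\cite{bm} introduced a Block Coordinate Descent
(BCD) method for general nonconvex block constraints and proved that it
finds approximate KKT points in $O(\varepsilon^{-2})$ iterations. They
used it to evaluate permutations in a continuous traveling salesman
problem. A related scheme is the rubberband algorithm~\cite{plk}.
However, the merit of a permutation is a global minimum, which these
methods need not find. Birgin and Ertel~\cite{be} recently discussed
this gap and exhibited tours that can be improved by moving two
consecutive points but not by moving one.

Dror, Efrat, Lubiw, and Mitchell~\cite{delm} solved the problem with
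given endpoints in polynomial time for convex polygons, and proved that
it is NP-hard for nonconvex ones. It remains NP-hard for disjoint
polygons~\cite{amz}. To our knowledge, the available global guarantees
for nonconvex regions and Euclidean lengths come from enumeration, which
is exponential in $p$, and from approximation schemes, whose cost grows
as a power of $1/\varepsilon$. See~\cite{qq} for approximation schemes
for convex bodies and~\cite{casel} for orthogonal polygons in the
Manhattan metric.

We show that the global problem has polynomial smoothed complexity in
the sense of Spielman and Teng~\cite{st}. The shapes of the regions are
arbitrary and are left untouched. Only their positions and orientations
are perturbed, by an amount $\sigma$. Our algorithms always solve the
perturbed instance, and we bound their expected work in fixed dimension.
\begin{itemize}
\item For planar polygons with rational data and given endpoints, which
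  is the NP-hard problem of~\cite{delm}, an exact solution is obtained
  with expected work polynomial in the input size and $1/\sigma$
  (Theorem~\ref{teoexact}). The polygons may overlap and have holes.
\item For open routes through polyhedral regions made of $n$ simplices,
  global accuracy $\varepsilon$ costs
  $(n/\sigma)^{O(1)}\log^2(2/\varepsilon)$ operations
  (Theorem~\ref{teoopen}).
\item For the closed tours of~\cite{bm}, with arbitrary compact regions
  such that consecutive ones are separated, global accuracy
  $\varepsilon$ costs $(p/\sigma)^{O(1)}\log(2/\varepsilon)$ of the
  block subproblems that BCD solves (Theorem~\ref{teoclosed}). If all
  pairs are separated, the order can be optimized too, with an
  additional factor $4^p$ (Theorem~\ref{teotsp}).
\item For such closed tours, no logarithmic bound is possible if the
  regions are only translated (Theorem~\ref{teolower}).
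\end{itemize}

Several ingredients are borrowed. Dynamic programming on successively
finer meshes appears in~\cite{raphael}, and refinement until the best
combinatorial type is isolated appears in~\cite{scy}. Second-order
bounds on the discretization error of a route are exploited
in~\cite{qq}. In discrete optimization, Beier and V\"ocking~\cite{bv}
obtained smoothed polynomial algorithms from the gap between the best
and the second best solution, and R\"oglin and Teng~\cite{rt} obtained
bounds in expectation. Our volume estimate is a quantitative use of
Minty's parametrization of monotone graphs~\cite{minty}. For generic and
smoothed behavior in continuous optimization, see also~\cite{dil,cc}.

The new element is the way nearly optimal routes are counted. If a group
of consecutive regions is moved rigidly, only two legs of a route change
length, and the derivative of the length is the difference between the
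Pl\"ucker coordinates of those legs. From this we deduce that the legs of
all the $\eta$-optimal routes lie within $O(\sqrt{\eta})$ of a set of
lines whose expected size does not depend on $\eta$.

Section~\ref{problem} states the problem and the perturbation model.
The method is defined in Section~\ref{method} and analyzed in
Section~\ref{convergence}. Section~\ref{subproblems} deals with the
subproblems that arise when regions overlap. Exact solutions are
obtained in Section~\ref{exact} and the lower bound in
Section~\ref{lower}. Section~\ref{conclusions} contains final remarks.\\

\noindent
\textbf{Notation.} Norms are Euclidean. The dimension $d\geq 2$ is fixed
and $D=d(d+1)/2$. The letters $C$ and $c$ stand for positive constants
that depend only on $d$ and may change from line to line. For
$v,u\in\R^d$, $v\wedge u$ is the vector with entries
$v^\mu u^\nu-v^\nu u^\mu$, $\mu<\nu$, so that
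$\|v\wedge u\|^2+(v^Tu)^2=\|v\|^2\|u\|^2$. An operation is an arithmetic
operation, comparison, square root, or uniform random draw on real
numbers.

\section{The problem} \label{problem}

Let $\Omega_1,\dots,\Omega_p\subset\R^d$, $p\geq 2$, be the regions.
Given $x=(x_1,\dots,x_p)$, the segment from $x_i$ to $x_{i+1}$ is called
\textit{leg} $i$. In the \textit{open} problem the legs are
$1,\dots,p-1$. In the \textit{closed} problem they are $1,\dots,p$ and
indices are taken modulo $p$. In both cases we wish to
\begin{equation} \label{theproblem}
\Minimize f(x):=\sum_{\text{legs } i}\|x_{i+1}-x_i\|
\ \mbox{ subject to } x_i\in\Omega_i,\ i=1,\dots,p.
\end{equation}
Given endpoints correspond to regions with a single point. A feasible
$x$ is a \textit{route}. The global minimum is $f^*$, and a route is
\textit{$\eta$-optimal} if $f(x)\leq f^*+\eta$.

We identify $z\in\R^D$ with a pair $(A,q)$, where $A$ is a
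skew-symmetric matrix, given by its entries above the diagonal, and
$q\in\R^d$. This pair defines the rigid motion
\[
g_z(v)=(I-A)^{-1}(I+A)v+q .
\]

\begin{assump} \label{a1}
The sets $\bar\Omega_1,\dots,\bar\Omega_p$ are nonempty compact subsets
of the unit ball, $0<\sigma\leq 1/(8d)$, and
$\Omega_i=g_{\omega_i}(\bar\Omega_i)$, where $\omega_i=(A_i,q_i)$ and
$\omega=(\omega_1,\dots,\omega_p)$ is uniformly distributed in
$[-\sigma,\sigma]^{pD}$.
\end{assump}

No point of a region moves by more than $3d\sigma$. So all the regions
lie in the ball $\mathcal B$ of radius~2 centered at the origin. We work
under one of the next two assumptions. Each of them also fixes a
length~$\delta$.

\begin{assump} \label{a2}
The problem is closed, and the distance between $\bar\Omega_i$ and
$\bar\Omega_{i+1}$ is at least $7d\sigma$ for all $i$. A procedure is
available that, given $i$ and $y,y'\in\R^d$, returns a global solution
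of the block subproblem
\begin{equation} \label{block}
\Minimize \|y-v\|+\|v-y'\| \ \mbox{ subject to } v\in\Omega_i.
\end{equation}
In this case, $\delta:=\sigma/p$.
\end{assump}

\begin{assump} \label{a3}
The problem is open, and each $\bar\Omega_i$ is given as a union of
simplices of any dimension, with $n$ simplices in total. In this case,
$\delta:=\sigma/(pn)^2$.
\end{assump}

In both cases $\delta\leq\sigma/p$, so constants and fixed powers of $p$
can be absorbed into $\delta^{-C}$. Under Assumption~\ref{a2}, every leg
of every route has length at least $\delta$. Under Assumption~\ref{a3},
legs may have length zero.

The perturbation does not turn BCD into a global method. Suppose that
each region has two points, one in each of two small clusters that are
far apart. The closed route inside the worse cluster cannot be improved
by changing any proper subset of the blocks, and this persists under
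small motions.

We will use the following consequence of the arithmetic-geometric mean
inequality, valid for $v\neq 0$ and all $\Delta$:
\begin{equation} \label{taylor}
\|v+\Delta\|\leq\|v\|+\frac{v^T\Delta}{\|v\|}+\frac{\|\Delta\|^2}{2\|v\|}.
\end{equation}

\section{Block Dynamic Programming method} \label{method}

When a route goes straight through a region, its visit point is not
determined. For this reason we do not discretize the visit points. We
discretize the points at which the legs cross the walls of a grid.

Let $\lambda=\delta/(3d)$. For each leg $j$, take the tiling of $\R^d$
by cubes with vertices in $\xi_j+\lambda\Z^d$, where the shifts $\xi_j$
are uniform in $[0,\lambda]^d$ and independent of each other and of
$\omega$. The facets of these cubes that meet $\mathcal B$ are the
\textit{patches} of level~0. Each patch of level $k$ splits into
$2^{d-1}$ equal patches of level $k+1$, its \textit{children}. The center
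of a patch is a \textit{gate} for leg $j$, and the children of a gate
are the centers of the children of its patch. Patches of level $k$ have
side $h_k=2^{-k}\lambda$. We define
\[
\eta_k=p\,d\,h_k^2/\delta ,
\]
and observe that $4\eta_k\leq 1$.

The method works over an acyclic directed graph, the \textit{skeleton},
each of whose nodes carries at most two leg indices. A \textit{node of
level $k$} is a skeleton node together with a gate $y_j$ of level $k$
for each index $j$ that it carries. An \textit{arc of level $k$} joins
two such nodes if their skeleton nodes are joined and they have the same
gate for each common index. Its cost is the optimal value of a
subproblem. A path from a source to a sink is called \textit{complete}.\\

\noindent
\textbf{Closed problem.} The skeleton is the path
$0\to 1\to\dots\to p$. The source $0$ carries the index $p$, and node
$i\geq 1$ carries $i$ and $p$. The subproblem of an arc from $i-1$ to
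$i$ is~(\ref{block}) with $y=y_{i-1}$ and $y'=y_i$, where $y_0:=y_p$.\\

\noindent
\textbf{Open problem.} Consider the closed cubes of the grid
$\delta\Z^d$ that meet $\mathcal B$. For $1\leq i\leq p-1$ and disjoint
cubes $Q,Q'$ there is a skeleton node $(i,Q,Q')$, which carries the
index~$i$. The sources $(0,Q,Q)$ and the sinks $(p,Q,Q)$ carry no index.
There is an arc from $(j,Q,Q')$ to $(i,S,S')$ whenever $j<i$. Its
subproblem is
\begin{equation} \label{cluster}
\begin{array}{c}
\displaystyle\Minimize\ \|y_j-x_{j+1}\|+\sum_{l=j+1}^{i-1}\|x_{l+1}-x_l\|+\|x_i-y_i\|\\[4mm]
\mbox{subject to } x_{j+1}\in Q',\quad x_i\in S,\quad
x_l\in\Omega_l\cap\widehat Q\ \mbox{ for } j<l\leq i,
\end{array}
\end{equation}
where $\widehat Q$ is the cube of side $2p\delta$ concentric with $Q'$.
The first term is omitted if $j=0$ and the last one if $i=p$. An
infeasible subproblem has value $+\infty$.\\

In both cases there are at most $\delta^{-C}$ arcs of level~0, an arc
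involves at most three gates, and a complete path has at most $p$ arcs.
Moreover, the following properties hold.
\begin{description}
\item[(P1)] Feasible points of the subproblems along a complete path
  form a route $x$. Every leg that has a gate has length at least
  $\delta$. The objective values of the subproblems add up to $f(x)$
  plus the sum, over those legs, of the \textit{detours}
  \[
  \|x_j-y_j\|+\|y_j-x_{j+1}\|-\|x_j-x_{j+1}\|\geq 0 .
  \]
\item[(P2)] For every route $x$ there is a complete skeleton path such
  that $x$ is feasible for all its subproblems, whatever the gates are.
\end{description}
Only (P2) for the open problem needs an explanation. Choose cubes
$Q_l\ni x_l$, and go from $(0,Q_1,Q_1)$ to $(p,Q_p,Q_p)$ through the
nodes $(l,Q_l,Q_{l+1})$ for which $Q_l\cap Q_{l+1}=\emptyset$. Between
two of these nodes consecutive cubes touch, so they remain in
$\widehat Q$.\\

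\noindent
\textbf{Algorithm \ref{method}.1.} Let $\varepsilon\in(0,1]$ be given.
Draw the shifts, let $\mathcal A_0$ be the set of all arcs of level~0,
and set $k\leftarrow 0$.
\begin{description}
\item[Step 1.] For each arc in $\mathcal A_k$, find a feasible point of
  its subproblem whose value is within $\eta_k/p$ of the optimum. Call
  this value the computed cost. Discard infeasible arcs.
\item[Step 2.] Find the least computed cost $U_k$ of a complete path in
  $\mathcal A_k$. If $2\eta_k\leq\varepsilon$, return the route given by
  that path and stop.
\item[Step 3.] Retain the arcs that lie on some complete path in
  $\mathcal A_k$ of computed cost at most $U_k+2\eta_k$. Let
  $\mathcal A_{k+1}$ consist of all arcs obtained from a retained arc by
  replacing each of its gates with a child. Set $k\leftarrow k+1$ and go
  to Step~1.
\end{description}

\noindent
\textbf{Remark.} Steps 2 and 3 require one forward and one backward
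shortest path computation in an acyclic graph. Their cost is linear in
$|\mathcal A_k|$. Each retained arc generates at most $2^{3(d-1)}$ arcs.

\section{Convergence and complexity} \label{convergence}

Throughout this section, Assumption~\ref{a1} and one of
Assumptions~\ref{a2} and~\ref{a3} hold. The first lemma shows that the
output is correct for all values of the random data.

\begin{lem} \label{lemcorrect}
For every $k$, $f^*\leq U_k\leq f^*+2\eta_k$. Therefore,
Algorithm~\ref{method}.1 returns an $\varepsilon$-optimal route after at
most $C\log(2/\varepsilon)$ iterations.
\end{lem}

\begin{pro}
The lower bound follows from (P1). Let $x^*$ be a global minimizer and
take the skeleton path given by (P2). If the index $j$ is carried along
this path, then leg $j$ of $x^*$ has length at least $\delta$. Some
coordinate varies by at least $\lambda$ along the middle third of this
leg, so the middle third contains a point $y_j^*$ of a patch. Choose
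nested patches of all levels that contain $y^*_j$, and let $y_j^k$ be
their centers.

Apply~(\ref{taylor}) to the two parts into which $y_j^*$ divides the
leg. The linear terms cancel, so the detour through $y_j^k$ is at most
\[
3\|y_j^k-y_j^*\|^2/\delta\leq d\,h_k^2/\delta=\eta_k/p.
\]
Hence, if the complete path with gates $y_j^k$ lies in $\mathcal A_k$,
its computed cost is at most $f^*+2\eta_k\leq U_k+2\eta_k$. Its arcs are
then retained, and the path with gates $y_j^{k+1}$ lies in
$\mathcal A_{k+1}$. The upper bound follows by induction. Finally,
$\eta_k=4^{-k}\eta_0$.
\end{pro}

It remains to count the retained arcs. For a leg $i$ of positive length,
define its direction and its line coordinates by
\[
u_i=\frac{x_{i+1}-x_i}{\|x_{i+1}-x_i\|},\qquad
\ell_i=(u_i,\;x_i\wedge u_i)\in\R^D .
\]
The vector $x_i\wedge u_i$ does not change if $x_i$ is replaced with
another point of the line. The distance from a point $y$ to the line is
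$\|y\wedge u_i-x_i\wedge u_i\|$.

Let $J$ be a set of at most seven legs. Deleting them splits the regions
into \textit{groups} of consecutive regions. The \textit{load} on a
group is $\ell_j-\ell_i$, where $j$ is the leg that enters the group and
$i$ is the leg that leaves it. A missing leg contributes zero. Let
$W_J(x)$ be the vector formed by all the loads.

Given $0<\eta\leq 1$, a \textit{cell} is a closed cube of the grid of
side $\sqrt\eta$ in the appropriate space. Consider the $\eta$-optimal
routes whose legs in $J$ have length at least $\delta$. We denote by
$N_J(\eta)$ the number of cells met by their vectors $W_J(x)$, and by
$M_J(\eta)$ the number of cells met by their vectors
$(\ell_j)_{j\in J}$. Both numbers are functions of $\omega$.

The next lemma is the main estimate. Its right-hand side does not depend
on $\eta$. We write $\E'$ for the expectation when $\sigma$ is replaced
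with $\sigma'=(1+1/p)\sigma$ in the distribution of $\omega$.

\begin{lem} \label{lemloads}
Let $\psi(\omega)\geq 0$ be a measurable function that does not change
when each group undergoes a rigid motion of its own. Then
\[
\E[\psi\,N_J(\eta)]\leq\delta^{-C}\,\E'[\psi].
\]
\end{lem}

\begin{pro}
Let $m\leq 8D$ be $D$ times the number of groups, and let
$Z=[-c\delta,c\delta]^m$ with $c$ small. A vector $z\in Z$ specifies one
rigid motion per group. Let $z*\omega$ be the parameters obtained when
each $g_{\omega_i}$ is followed by the motion of its group.

On each factor $\R^D$ the map $\omega\mapsto z*\omega$ is injective,
depends smoothly on $z$, and is the identity for $z=0$. Since
$\delta\leq\sigma/p$ and $c$ is small, its Jacobian determinant on
$[-\sigma',\sigma']^D$ is at most $1+1/p$, and the image of this cube
contains $[-\sigma,\sigma]^D$. A change of variables gives
\[
\E[F(\omega)]\leq(1+1/p)^{p+pD}\,\E'[F(z*\omega)]\leq C\,\E'[F(z*\omega)]
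\]
for every measurable $F\geq 0$. Take $F=\psi N_J(\eta)$ and average over
$z\in Z$. As $\psi(z*\omega)=\psi(\omega)$ and $Z$ has volume
$(2c\delta)^m$, it is enough to prove, for fixed $\omega$, that
\begin{equation} \label{integral}
\int_Z N(z)\,dz\leq C,
\end{equation}
where $N(z)$ is the value of $N_J(\eta)$ at $z*\omega$.

Let $x$ be a route of the instance $\omega$, and let $x^z$ be obtained
by moving each visit point with its region. The map $x\mapsto x^z$ is a
bijection onto the routes of the instance $z*\omega$. Put
$\varphi_x(z)=f(x^z)$. We say that $x$ is \textit{good at $z$} if $x^z$
is $\eta$-optimal and its legs in $J$ have length at least $\delta$.

Only the legs in $J$ change length with $z$. If $x$ is good at some
point, these lengths are at least $\delta/2$ on the whole of $Z$. So, on
$Z$,
\[
\|\nabla\varphi_x\|\leq C,\qquad\|\nabla^2\varphi_x\|\leq\Lambda:=C/\delta,
\]
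where we may take $\Lambda\geq1$. Suppose that the group entered by leg
$j$ and left by leg $i$ moves with velocity field $v\mapsto Av+q$, with
$A$ skew-symmetric. Then the length changes at the rate
\[
u_j^T(Ax_{j+1}+q)-u_i^T(Ax_i+q)
=q^T(u_j-u_i)-\sum_{\mu<\nu}A_{\mu\nu}\,(x_j\wedge u_j-x_i\wedge u_i)_{\mu\nu}.
\]
Consequently $\nabla\varphi_x(z)=B(z)W_J(x^z)$, where the matrix $B(z)$
is independent of $x$, continuous in $z$, and invertible at $z=0$. For
small $c$, both $B(z)$ and its inverse are bounded by $C$ on $Z$.

Let $s=\sqrt\eta$. Let $\Gamma$ be the compact set of pairs
$(z,v)\in Z\times\R^m$ such that $\|v-\nabla\varphi_x(z)\|\leq s$ for
some $x$ that is good at $z$. The section of $\Gamma$ over $z$ has
volume at least $c\,s^mN(z)$. Thus
\begin{equation} \label{vollower}
\mathrm{vol}(\Gamma)\geq c\,s^m\int_Z N(z)\,dz .
\end{equation}

To bound this volume from above, let $x$ be good at $z$ and $x'$ be good
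at $z'$. Then
\[
\varphi_{x'}(z')\leq\varphi_x(z')+\eta\leq
\varphi_x(z)+\nabla\varphi_x(z)^T(z'-z)+\frac{\Lambda}{2}\|z-z'\|^2+\eta .
\]
Adding the same inequality with the roles exchanged, we get
\[
(\nabla\varphi_x(z)-\nabla\varphi_{x'}(z'))^T(z-z')\leq\Lambda\|z-z'\|^2+2s^2 .
\]
So any $(z,v),(z',v')\in\Gamma$ with $v-2\Lambda z=v'-2\Lambda z'$
satisfy
\[
2\Lambda\|z-z'\|^2\leq\Lambda\|z-z'\|^2+2s^2+2s\|z-z'\|,
\]
which implies $\|z-z'\|\leq 3s$. The map $(z,v)\mapsto(z,v-2\Lambda z)$
preserves volume. On the image of $\Gamma$ the second component is
bounded by $C$ and, when it is fixed, the first one lies in a set of
diameter at most $3s$. By Fubini's theorem,
$\mathrm{vol}(\Gamma)\leq Cs^m$. Together with~(\ref{vollower}), this
proves~(\ref{integral}).
\end{pro}

In the open problem with $|J|\leq 2$, the vectors $\ell_j$, $j\in J$,
are, up to sign, the loads on the first and last groups. Therefore
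\begin{equation} \label{openlines}
M_J(\eta)\leq N_J(\eta).
\end{equation}
In the closed problem the loads give only differences of lines. The
missing information is found at two visit points that are farthest
apart, because the route must turn there.

\begin{lem} \label{lemclosed}
Under Assumption~\ref{a2}, if $|J|\leq 3$, then
$\E[M_J(\eta)]\leq\delta^{-C}$.
\end{lem}

\begin{pro}
Let $s=\sqrt\eta$ and $\rho=\delta^2/32$. Partition $\mathcal B$ into at
most $\delta^{-C}$ sets of diameter at most $\rho$. Classify each
$\eta$-optimal route $x$ by the following data:
\begin{itemize}
\item a pair $(a,b)$ that maximizes $\|x_b-x_a\|$;
\item the sets of the partition that contain $x_a$ and $x_b$;
\item a cell that contains $W_{J'}(x)$, where
  $J'=J\cup\{a-1,a,b-1,b\}$.
\end{itemize}
By Lemma~\ref{lemloads} with $\psi=1$, applied for each pair $(a,b)$,
the expected number of classes is at most $\delta^{-C}$. So it suffices
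to prove that two routes $x,x'$ of the same class satisfy
\begin{equation} \label{samelines}
\|\ell_j'-\ell_j\|\leq Cs/\delta^3\quad\mbox{for all } j\in J'.
\end{equation}
Adding loads, we already know that
\begin{equation} \label{samediff}
\|(\ell'_i-\ell'_j)-(\ell_i-\ell_j)\|\leq Cs\quad\mbox{for all } i,j\in J'.
\end{equation}

Write $x_b-x_a=Le$, with $\|e\|=1$ and $\delta\leq L\leq 4$. Expanding
$\|x_{a\pm1}-x_b\|^2\leq L^2$ gives
\begin{equation} \label{sharp}
u_a^Te\geq\delta/8,\qquad u_{a-1}^Te\leq-\delta/8 .
\end{equation}
Hence $w:=u_{a-1}-u_a$ has norm at least $\delta/4$. Define $e'$ and
$w'$ in the same way for $x'$, and let $\Delta=x'_a-x_a$. Since
$\ell_{a-1}-\ell_a=(w,x_a\wedge w)$, inequality~(\ref{samediff}) yields
$\|w'-w\|\leq Cs$ and $\|\Delta\wedge w\|\leq Cs$.

Now replace $x_a$ with $x'_a$ in the route $x$, and $x'_a$ with $x_a$ in
the route $x'$. By $\eta$-optimality and~(\ref{taylor}),
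\[
-\eta\leq w^T\Delta+\|\Delta\|^2/\delta,\qquad
-\eta\leq-(w')^T\Delta+\|\Delta\|^2/\delta .
\]
As $\|\Delta\|\leq\rho$ and $\eta\leq s$, it follows that
\[
\frac{\delta}{4}\|\Delta\|\leq|w^T\Delta|+\|\Delta\wedge w\|
\leq Cs+\frac{\delta}{32}\|\Delta\| .
\]
Thus $\|x'_a-x_a\|\leq Cs/\delta$. The same argument gives
$\|x'_b-x_b\|\leq Cs/\delta$.

Let $v=u'_a-u_a$ and apply~(\ref{samediff}) to the legs $a$ and $b$. Its
first component gives $\|u'_b-u_b-v\|\leq Cs$. Its second component then
gives $\|(x_b-x_a)\wedge v\|\leq Cs/\delta$. So the part of $v$
orthogonal to $e$ has norm at most $Cs/\delta^2$. On the other hand,
$(u_a+u'_a)^Tv=0$. Moreover, $\|e-e'\|\leq4\rho/\delta=\delta/8$, so
(\ref{sharp}) for both routes gives $(u_a+u'_a)^Te\geq\delta/8$. It
follows that $\|v\|\leq Cs/\delta^3$. This proves~(\ref{samelines}) for
$j=a$, and~(\ref{samediff}) extends it to all $j\in J'$.
\end{pro}

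The random shifts allow us to pass from lines to gates.

\begin{lem} \label{lemgates}
Fix a skeleton arc, and let $J$ be the set of indices carried by its two
nodes. Conditionally on $\omega$, the expected number of arcs over it
that are retained at iteration $k$ is at most
$\delta^{-C}M_J(4\eta_k)$.
\end{lem}

\begin{pro}
By Lemma~\ref{lemcorrect}, a retained arc lies on a complete path of
computed cost at most $f^*+4\eta_k$. By (P1), the corresponding route is
$4\eta_k$-optimal, its legs in $J$ have length at least $\delta$, and
each detour is at most $4\eta_k$. So the gate $y_j$ lies in an ellipsoid
with foci $x_j$ and $x_{j+1}$ whose minor semiaxes are at most
$C\sqrt{\eta_k}$.

Choose one representative route for each of the $M_J(4\eta_k)$ cells,
independently of the shifts. For every retained arc there is a
representative such that each gate $y_j$, $j\in J$, is within
$C\sqrt{\eta_k}$ of the line of its leg $j$. Since gates are bounded,
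this confines $y_j$ to a set of volume at most $C\eta_k^{(d-1)/2}$.

The gates of level $k$ for leg $j$ belong to a uniformly shifted
periodic set with $d/(\lambda h_k^{d-1})$ points per unit volume. The
expected number of them in a set of that volume is therefore at most
\[
C\,\eta_k^{(d-1)/2}/(\lambda h_k^{d-1})\leq C\,(p/\delta)^{(d-1)/2}/\lambda\leq\delta^{-C}.
\]
The shifts of different legs are independent and $|J|\leq 3$. The result
follows by multiplying these bounds and summing over the
representatives.
\end{pro}

We can now state the complexity of the closed problem.

\begin{teo} \label{teoclosed}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{method}.1 always
returns an $\varepsilon$-optimal route. The expected number of block
subproblems~(\ref{block}) and of other operations is at most
\[
(p/\sigma)^C\log(2/\varepsilon).
\]
\end{teo}

\begin{pro}
By Lemmas~\ref{lemclosed} and~\ref{lemgates},
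$\E|\mathcal A_k|\leq\delta^{-C}$ for every $k$. The work of iteration
$k$ is linear in $|\mathcal A_k|$. Lemma~\ref{lemcorrect} completes the
proof.
\end{pro}

The same analysis applies to the whole continuous traveling salesman
problem of~\cite{bm}, in which the order is also unknown.

\begin{teo} \label{teotsp}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, with the separation
condition imposed on every pair of regions. Then a closed route whose
length is within $\varepsilon\in(0,1]$ of the minimum over all orders
can be found with an expected number of block subproblems and operations
at most $4^p(p/\sigma)^C\log(2/\varepsilon)$.
\end{teo}

\begin{pro}
Use the skeleton of Held and Karp~\cite{hk}. Its nodes are the subsets
$S$ of $\{1,\dots,p\}$, and its arcs go from $S$ to $S\cup\{i\}$,
$i\notin S$. Number the legs by their position in the route. Node $S$
carries the indices $|S|$ and $p$, or only $p$ if $S$ is empty. The
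subproblem of an arc is~(\ref{block}) for $\Omega_i$, with gates
$y_{|S|}$ and $y_{|S|+1}$. If $f^*$ denotes the minimum over all orders,
then (P1), (P2), and Lemma~\ref{lemcorrect} are unchanged.

A retained arc from $S$ to $S\cup\{i\}$ comes from a $4\eta_k$-optimal
route. Let $a,b$ be regions whose visit points are farthest apart.
Delete leg $p$ and the legs adjacent to the regions $i$, $a$, and $b$.
The \textit{pattern} of the route consists of $(i,a,b)$ and the ordered
list of the resulting groups, each regarded as a set. Apart from
$\{i\}$, $\{a\}$, and $\{b\}$ there are at most four groups. So there
are at most $Cp^34^p$ patterns, and each of them determines $S$.

The proofs of Lemmas~\ref{lemloads}--\ref{lemgates} do not use the order
of the regions inside a group. They therefore apply to the routes with a
fixed pattern, and show that these routes account for at most
$\delta^{-C}$ retained arcs per iteration, in expectation. We conclude
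by summing over the patterns.
\end{pro}

\section{Solving subproblems} \label{subproblems}

In this section Assumptions~\ref{a1} and~\ref{a3} hold.
Subproblem~(\ref{cluster}) may involve many nonconvex regions, but it
takes place in a small cube, which few boundaries are likely to meet.

Let $\rho=\sqrt d\,p\delta$, so that $\widehat Q$ lies in a ball of
radius $\rho$. We say that a region \textit{cuts} a ball if the boundary
in $\R^d$ of one of its simplices meets the ball. Let $r_{j,i}$ be the
largest number of regions among $\Omega_{j+1},\dots,\Omega_i$ that cut a
common ball of radius $\rho$, and let $\psi_{j,i}=n^{r_{j,i}}$.

\begin{lem} \label{lemcluster}
Subproblem~(\ref{cluster}) can be solved with accuracy $\theta\in(0,1]$
in $\psi_{j,i}\,n^C\log(2/\theta)$ operations. Moreover,
$\E[\psi_{j,i}]$ and $\E'[\psi_{j,i}]$ are at most $\delta^{-C}$.
\end{lem}

\begin{pro}
For each $l$, if a simplex of $\Omega_l$ contains $\widehat Q$, keep
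only that simplex. Otherwise keep all the simplices of $\Omega_l$ that
meet $\widehat Q$. Their boundaries meet $\widehat Q$, since
$\widehat Q$ is connected. So there are at most $\psi_{j,i}$ ways of
choosing one kept simplex per region.

For each choice, $x_l$ ranges over the intersection of a simplex with at
most three cubes. This polytope has at most $C$ vertices, which are
found in $C$ operations. If none of the polytopes is empty, write each
$x_l$ as a convex combination of these vertices. We must then minimize a
convex function with range at most $Cp$ over a product of standard
simplices of total dimension at most $Cp$. The ellipsoid
method~\cite{ny} finds a feasible point with accuracy $\theta$ in
$p^C\log(2/\theta)$ operations.

For the second statement, take a set $Y$ of at most $\delta^{-C}$ points
such that every ball of radius $\rho$ meeting $\mathcal B$ lies in a
ball of radius $2\rho$ centered in $Y$. Fix one of the latter balls. The
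boundaries of the simplices of $\Omega_l$ are contained in at most
$(d+1)n$ hyperplanes. Conditionally on the rotation, each hyperplane is
displaced in its normal direction by a random amount with density at
most $C/\sigma$. Hence $\Omega_l$ cuts the ball with probability at most
$Cn\rho/\sigma\leq C/(pn)$. These events are independent for different
$l$. Bounding a maximum by a sum,
\[
\E[\psi_{j,i}]\leq|Y|\,(1+C/p)^p\leq\delta^{-C}.
\]
The same computation is valid with $\sigma'$ in place of $\sigma$.
\end{pro}

\begin{teo} \label{teoopen}
Under Assumptions~\ref{a1} and~\ref{a3}, Algorithm~\ref{method}.1 always
returns an $\varepsilon$-optimal route, and its expected number of
operations is at most $(n/\sigma)^C\log^2(2/\varepsilon)$.
\end{teo}

\begin{pro}
Consider a skeleton arc from $(j,Q,Q')$ to $(i,S,S')$, and let $J$ be
its set of indices. The regions $\Omega_{j+1},\dots,\Omega_i$ form one
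of the groups defined by $J$, and $\psi_{j,i}$ does not change when they
are moved together. By Lemma~\ref{lemgates},
inequality~(\ref{openlines}), and Lemmas~\ref{lemloads}
and~\ref{lemcluster}, the number $K$ of arcs over this skeleton arc that
are retained at iteration $k$ satisfies
\[
\E[\psi_{j,i}K]\leq\delta^{-C}\,\E[\psi_{j,i}N_J(4\eta_k)]
\leq\delta^{-C}\,\E'[\psi_{j,i}]\leq\delta^{-C}.
\]
Sum over the at most $\delta^{-C}$ skeleton arcs. By
Lemma~\ref{lemcluster}, iteration $k+1$ has expected cost at most
$\delta^{-C}\log(2/\varepsilon)$. The same lemma gives this bound
directly for iteration~0. Lemma~\ref{lemcorrect} completes the proof.
\end{pro}

\section{Exact solutions in the plane} \label{exact}

We now turn to the touring polygons problem of~\cite{delm}.

\begin{assump} \label{a4}
Assumption~\ref{a3} holds with $d=2$. The sets $\bar\Omega_1$ and
$\bar\Omega_p$ are points, and all other simplices are nondegenerate
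triangles. All their vertex coordinates are quotients of integers of
absolute value at most $2^\beta$, where $\beta\geq 1$.
\end{assump}

By triangulation, this covers polygons with holes and unions of
polygons. A \textit{selection} $\tau=(T_1,\dots,T_p)$ consists of one
simplex of each region. There are at most $2^n$ selections. Let $f_\tau$
be the length of a shortest route with $x_i\in T_i$ for all $i$, so that
$f^*=\min_\tau f_\tau$.

We use the following result of~\cite{delm}: a shortest path between two
given points that visits, in order, a sequence of convex polygons, which
may intersect, can be computed in a number of operations polynomial in
the total number of vertices.\\

\noindent
\textbf{Algorithm \ref{exact}.1.} Let $\varepsilon$ be the number given
by Lemma~\ref{lemgap} below.
\begin{description}
\item[Step 1.] For each $i$ and each simplex $T$ of $\Omega_i$, run
  Algorithm~\ref{method}.1 with accuracy $\varepsilon$ and with
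  $\Omega_i$ replaced by $T$. Let $v_{i,T}$ be the length of the
  returned route, and let $v_{\min}$ be the least of these lengths.
\item[Step 2.] Let $K_i$ be the convex hull of the simplices $T$ of
  $\Omega_i$ such that $v_{i,T}\leq v_{\min}+\varepsilon$. Compute a
  shortest route through $K_1,\dots,K_p$.
\item[Step 3.] If the curve traced by this route visits
  $\Omega_1,\dots,\Omega_p$ in order, return the corresponding visit
  points and stop.
\item[Step 4.] Otherwise, solve the convex problem of every selection
  and return the best route.
\end{description}

\noindent
\textbf{Remark.} The output is always a global minimizer. Indeed, if
$x^*$ is optimal and $x_i^*\in T$, then
$v_{i,T}\leq f^*+\varepsilon\leq v_{\min}+\varepsilon$. Thus
$x^*_i\in K_i$ for all $i$, and the curve of Step~2 has length at most
$f^*$. The test of Step~3 takes polynomial time, by visiting each region
as early as possible.\\

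We must prove that Step~4 is reached with probability at most $2^{-n}$.
By Theorem~\ref{teoopen} we can afford an exponentially small
$\varepsilon$, so a weak separation of the values $f_\tau$ is enough.
These values are sums of many square roots, but each of their partial
derivatives involves only two.

\begin{lem} \label{lemgap}
Under Assumptions~\ref{a1} and~\ref{a4}, there is $\varepsilon\in(0,1]$,
given explicitly in terms of $n,p,\beta,\sigma$ and satisfying
$\log(1/\varepsilon)\leq(n+\beta+\log(1/\sigma))^C$, such that
\[
\Pr\left(0<|f_\tau-f_{\tau'}|\leq 2\varepsilon
\mbox{ for some selections }\tau,\tau'\right)\leq 2^{-n}.
\]
\end{lem}

\begin{pro}
\textit{Unfolding.} Almost surely, no two edges of different regions are
parallel. Take an optimal route for $\tau$ and merge consecutive visit
points that coincide. Consider a merged point, other than the first and
the last, at which the direction changes. The length has nonzero
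gradient with respect to this point, so the point is not interior to all
of its triangles. There are three possibilities:
\begin{itemize}
\item it is a vertex of one of them;
\item it is the crossing of edges of two of them;
\item it is inside an edge of one of them and interior to the others.
\end{itemize}
In the last case the point can slide along the edge. By optimality, the
incoming and outgoing directions have the same component along the edge,
so they are mirror images. Straightening the route at these reflections,
we obtain
\begin{equation} \label{unfold}
f_\tau=\sum_{j=1}^{\kappa}\sqrt{R_j},\qquad R_j=\|P_{j-1}-S_jP_j\|^2 .
\end{equation}
Here $P_0=x_1$ and $P_\kappa=x_p$, each other $P_j$ is a vertex or the
intersection of the lines of two edges of different regions, and $S_j$
is a composition of reflections in lines of edges. No region is used
twice in the list $P_0,S_1,P_1,\dots,S_\kappa,P_\kappa$.

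There are at most $(Cn)^p$ expressions of this form. We regard each of
them as a function of $\omega\in\R^{3p}$, whether or not it is the
length of a route. Each coordinate of $\omega$ appears in at most two of
its terms.

Call the sum of the absolute values of the coefficients of a polynomial
its \textit{height}. Height is submultiplicative. In homogeneous
coordinates, vertices, lines, intersections, and reflections have
entries in $\Z[\omega]$ of degree at most $C$ and height at most
$2^{C\beta}$. Hence each $R_j$ is a quotient of integer polynomials of
degree at most $Cp$ and height at most $2^{Cp\beta}$.

Let $G$ be the difference of two expressions~(\ref{unfold}). Let $\Phi$
be the product of the numerators and denominators of their radicands.
This is a nonzero polynomial of degree at most $Cp^2$, and $G$ is
analytic on the open set $\{\Phi\neq 0\}$.

\textit{$G$ cannot be locally a nonzero constant.} If the one or two
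regions that define $P_{j-1}$ are translated by $\xi\in\R^2$, then $R_j$
becomes $\|\xi+v\|^2$, with $v$ independent of $\xi$. This is not the
square of a rational function of $\xi$. Therefore $R_j$ is not a square
in $\R(\omega)$. Suppose that $G$ is constant on a component of
$\{\Phi\neq 0\}$, and consider the finite extension of $\R(\omega)$
generated by the analytic functions $\sqrt{R_j}$ on that component. Each
of them has minimal polynomial $X^2-R_j$, and hence trace zero. So $G$
has trace zero, and the constant is zero. Since the zero set of a
nontrivial analytic function is null, it follows that, almost surely,
$G(\omega)\neq 0$ implies $\partial_\nu G(\omega)\neq 0$ for some
coordinate $\nu$.

\textit{Nonzero derivatives are not too small.} For every nonzero
$\pi\in\Z[\omega]$ of degree at most $L$ and every $\theta\in(0,1]$,
\begin{equation} \label{smallball}
\Pr(|\pi(\omega)|<\theta^L)\leq L\theta/\sigma .
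\end{equation}
This follows by induction on the number of variables. If $\pi$ has
degree $e$ in the last variable, its leading coefficient has degree at
most $L-e$. Moreover, the last variable is within $\theta$ of one of the
$e$ complex roots with probability at most $e\theta/\sigma$.

Fix $\nu$. The derivative $\partial_\nu G$ is a sum of at most four
terms, whose squares are the rational functions
$(\partial_\nu R_j)^2/(4R_j)$. Multiply the factors
$X\pm\partial_\nu\sqrt{R_{j_1}}\pm\cdots$ over all choices of signs and
clear denominators. This gives a nonzero integer polynomial
\[
\Pi(\omega,X)=\sum_{m=0}^{16}\pi_m(\omega)X^m,\qquad
\Pi(\omega,\partial_\nu G(\omega))=0,
\]
of degree at most $L=Cp$ in $\omega$ and height at most
$H=2^{Cp\beta}$. By~(\ref{smallball}), except with probability
$17L\theta/\sigma$, all the $\pi_m$ that are not identically zero
satisfy $|\pi_m(\omega)|\geq\theta^L$. In that case, comparing the
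lowest nonzero term with the others, every nonzero root $X$ satisfies
$|X|\geq\theta^L/H$.

\textit{Conclusion.} Choose a transcendental number $\gamma$ with
$\theta^L/(2H)\leq\gamma<\theta^L/H$. Then
$\Phi\,\Pi(\cdot,\gamma)\,\Pi(\cdot,-\gamma)$ is a nonzero polynomial.
Its zeros cut almost every line parallel to the $\nu$th axis into at
most $Cp^2$ intervals. On each interval, $|\partial_\nu G|>\gamma$ holds
everywhere or nowhere. In the first case, the set where
$|G|\leq 2\varepsilon$ has length at most $4\varepsilon/\gamma$. Summing
over the $3p$ coordinates and over all pairs of expressions, the
probability in the statement is at most
\[
(Cn)^{2p}\,Cp^3\,\frac{\theta+\varepsilon H\theta^{-L}}{\sigma}.
\]
It suffices to take $\theta=\sigma2^{-C'n^2}$, with a large enough
constant $C'$, and $\varepsilon=\theta^{L+1}/H$.
\end{pro}

Ties between selections cannot be excluded, since a leg may cross
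several triangles of one region. The next two lemmas show that they are
harmless. Let $u=(u_1,\dots,u_{p-1})$ now denote any vectors of norm at
most one. Put $u_0=u_p=0$ and $w_i=u_{i-1}-u_i$. Then, for all $x$,
\begin{equation} \label{dual}
f(x)\geq\sum_{i=1}^{p-1}u_i^T(x_{i+1}-x_i)=\sum_{i=1}^pw_i^Tx_i .
\end{equation}
Equality holds if and only if every leg $i$ of positive length has
direction $u_i$. In that case we say that $x$ \textit{follows} $u$.

\begin{lem} \label{lemcurve}
Consider an open problem with compact regions, the first of which is a
point. Suppose that all its optimal routes follow the same $u$. Then
they all trace the same curve, and they all have the same visit point
$x_l$ whenever $w_l\neq 0$.
\end{lem}

\begin{pro}
Let $x$ and $x'$ be optimal. Parametrize their curves $\gamma$ and
$\tilde\gamma$ by arc length on $[0,f^*]$, and let $t_l$ and $t'_l$ be
the times of their visits. Suppose that $\gamma(t)=\tilde\gamma(t)$ for
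some $t<f^*$. Define $i$ and $j$ by $t_i\leq t<t_{i+1}$ and
$t'_j\leq t<t'_{j+1}$. By symmetry, assume that $i\leq j$.

For $i\leq l\leq j$ we have $t'_l\leq t<t_{l+1}$. Following
$\tilde\gamma$ on $[t'_l,t]$ and then $\gamma$ on $[t,t_{l+1}]$, we join
$x'_l$ to $x_{l+1}$ by a curve of length $t_{l+1}-t'_l$. So the route
$(x'_1,\dots,x'_l,x_{l+1},\dots,x_p)$ has length at most $f^*$. Hence it
is optimal, and the joining curve is a straight segment with direction
$u_l$. Thus the right derivative of $\gamma$ at $t$ equals $u_l$ for all
these $l$, that is,
\begin{equation} \label{equaldir}
u_i=u_{i+1}=\dots=u_j .
\end{equation}
In particular, the two polygonal curves leave $\gamma(t)$ in the same
direction. Since they start at the same point, they coincide.

Finally, suppose that $x_l\neq x'_l$, say with $t'_l<t_l$. Taking
$t=t'_l$ above gives $i<l\leq j$, so $w_l=0$ by~(\ref{equaldir}).
\end{pro}

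\begin{lem} \label{lemtight}
Under Assumptions~\ref{a1} and~\ref{a4}, for almost every $\omega$, if
no value $f_\tau$ belongs to $(f^*,f^*+2\varepsilon]$, then
Algorithm~\ref{exact}.1 stops at Step~3.
\end{lem}

\begin{pro}
By the minimax theorem, for every selection there is $u$ such that
\begin{equation} \label{strong}
f_\tau=\sum_{i=1}^p\min_{v\in T_i}w_i^Tv .
\end{equation}
Fix the rotations and regard $f_\tau$ as a Lipschitz function of the
translations $(q_1,\dots,q_p)$. By~(\ref{dual}) and~(\ref{strong}),
$(w_1,\dots,w_p)$ is a subgradient of this function, so it is the
gradient wherever the gradient exists. Lipschitz functions are
differentiable almost everywhere, and two of them have equal gradients
at almost every point at which they are equal. Since $w$ determines $u$,
almost surely a single $u$ satisfies~(\ref{strong}) for all optimal
selections.

If $x$ is an optimal route and $x_i\in T_i$ for all $i$, then
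(\ref{dual}) and~(\ref{strong}) imply that $x$ follows $u$ and that
$x_i$ minimizes $w_i^Tv$ over $T_i$. By Lemma~\ref{lemcurve}, the number
$m_i=w_i^Tx_i$ is the same for all optimal routes, and
$\sum_im_i=f^*$.

A simplex used to form $K_i$ satisfies $v_{i,T}\leq f^*+2\varepsilon$.
By hypothesis, it belongs to an optimal selection. Hence
$w_i^Tv\geq m_i$ on this simplex, and therefore on $K_i$.
By~(\ref{dual}), every route through $K_1,\dots,K_p$ has length at least
$f^*$, and it follows $u$ if equality holds. Equality is attained by an
optimal route $x^*$ of the original problem. Lemma~\ref{lemcurve},
applied to the sets $K_i$, shows that the route computed at Step~2
traces the curve of $x^*$. So it passes the test of Step~3.
\end{pro}

\begin{teo} \label{teoexact}
Under Assumptions~\ref{a1} and~\ref{a4}, Algorithm~\ref{exact}.1 always
returns an exact global minimizer of~(\ref{theproblem}). Its expected
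number of operations is at most $(n\beta/\sigma)^C$, where $C$ is an
absolute constant.
\end{teo}

\begin{pro}
Correctness was shown in the remark that follows the algorithm. Each of
the $n$ problems solved at Step~1 is a perturbation of a fixed instance
satisfying Assumptions~\ref{a1} and~\ref{a3}. By Theorem~\ref{teoopen}
and the bound on $\log(1/\varepsilon)$ in Lemma~\ref{lemgap}, the
expected cost of this step is at most $(n\beta/\sigma)^C$. Steps~2 and~3
cost at most $n^C$. Step~4 costs at most $2^nn^C$ and, by
Lemmas~\ref{lemgap} and~\ref{lemtight}, it is executed with probability
at most $2^{-n}$.
\end{pro}

\section{A lower bound without rotations} \label{lower}

The last theorem shows that Theorem~\ref{teoclosed} fails if the regions
are not perturbed, and also if they are only translated.

We use a result of Babai, Frankl, and Simon~\cite{bfs}. Let $N$ be a
large perfect square, and let two players hold independent, uniformly
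random subsets of size $\sqrt N$ of a set with $N$ elements. There are
absolute constants $c_0,c_1>0$ such that every deterministic protocol
that decides whether the subsets are disjoint, with error probability at
most $c_0$, exchanges at least $c_1\sqrt N$ bits in the worst case.

\begin{teo} \label{teolower}
Let $p=2$ and $0\leq\sigma\leq1/(8d)$, and modify Assumption~\ref{a1} by
setting $A_1=A_2=0$. Consider a possibly randomized algorithm that knows
the translations, accesses the regions only through~(\ref{block}), and
always returns an $\varepsilon$-optimal closed route. If
$\varepsilon\leq c$, there are sets $\bar\Omega_1,\bar\Omega_2$
satisfying Assumption~\ref{a2} on which its expected number of block
subproblems is at least $c\,\varepsilon^{-1/4}/\log(1/\varepsilon)$.
\end{teo}

\begin{pro}
Let $N$ be the largest perfect square for which $h=1/(8N)$ satisfies
$h^2>6\varepsilon$. Let $e_1,e_2$ be the first two coordinate vectors.
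For $X,Y\subset\{0,\dots,N-1\}$ of size $\sqrt N$, define
\[
\bar\Omega_1=\{ihe_1-e_2/2 \;|\; -N\leq i<2N,\ i\bmod N\in X\},\qquad
\bar\Omega_2=\{jhe_1+e_2/2 \;|\; j\in Y\}.
\]
Ties in~(\ref{block}) are broken by the smallest index.

Write $e_1^T(q_2-q_1)=(t+\theta)h$, with $t\in\Z$ and
$|\theta|\leq1/2$. Then $|t|\leq N$. The event $|\theta|\leq1/4$ has
probability at least $1/3$. This is clear if $\sigma=0$. Otherwise the
density of $|t+\theta|$ is nonincreasing, so each interval
$[l+1/4,l+3/4]$, $l=0,1,\dots$, has at most twice the mass of
$[l,l+1/4]$.

The route with indices $i,j$ has length
$2\sqrt{L^2+h^2(j+t+\theta-i)^2}$, where $L\leq 2$ does not depend on
$i$ and $j$. If $|\theta|\leq1/4$, a route with $i=j+t$ is shorter than
every route with $i\neq j+t$ by at least $h^2/6>\varepsilon$. So the
output reveals whether $X$ meets the set $(Y+t)\bmod N$.

Suppose that the expected number of subproblems is at most $K$ for all
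$X$ and $Y$, and take these sets independent and uniform. We can fix
translations with $|\theta|\leq1/4$, and the random choices of the
algorithm, so that the average over $X$ and $Y$ is at most $3K$. The
sets $X$ and $(Y+t)\bmod N$ are again independent and uniform. Two
players who hold them can simulate the algorithm, announcing the answer
to each subproblem with $C\log N$ bits. If they stop after $3K/c_0$
subproblems, their error probability is at most $c_0$ by Markov's
inequality. Therefore $K\log N\geq c\sqrt N$. Since $N$ is of order
$\varepsilon^{-1/2}$, the proof is complete.
\end{pro}

\section{Conclusions} \label{conclusions}

In fixed dimension, the difficulty of finding a shortest route through a
sequence of nonconvex polyhedral regions depends on their being placed
with great precision. After small random rigid motions, the open problem
can be solved globally with expected work polynomial in the size,
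$1/\sigma$, and $\log(1/\varepsilon)$. For rational planar polygons with
given endpoints it can be solved exactly. For closed tours through
separated compact regions, the subproblems with which BCD approaches a
stationary point are enough to approach the global minimum at a linear
rate.

The guarantees concern the perturbed instance, whose optimal value
differs from the original one by at most $6dp\sigma$. The exponents in
our bounds are large. We have not tried to reduce them, and we report no
numerical experiments.

Three questions remain open. We have not treated closed tours whose
consecutive regions overlap. The exact algorithm has been established
only for open routes. Finally, Theorem~\ref{teolower} concerns closed
tours through regions that are accessed by means of subproblems, so
translations alone might suffice for explicitly given polygons with
given endpoints.

\end{document}
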